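\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,latexsym,cite}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newenvironment{proof}{\noindent Proof.}{\hspace{\fill}$\Box$\medskip}

\begin{document}

\title{\bf The Least Attainable Penalty Parameter for Augmented Lagrangian Methods in Infinite Dimensional Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
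\noindent We determine how much a primal--dual method can gain from its multipliers when it solves nonsmooth and nonconvex problems whose constraints take values in a Banach space. Consider the sharp Lagrangian with a bounded linear map $A$ in its linear term, and the problems which have a dual solution with penalty parameter $\bar c$ and multiplier of norm at most $R$. We prove that the threshold penalty parameter for solving all these problems by one method is exactly $\bar c+\kappa(A)R$, where $\kappa(A)$ is a covering index. For the identity map, the index is $0$ if the space is Asplund and $1$ otherwise. In the first case we give an inexact algorithm, valid also for the quadratic Lagrangian, whose dual sequence converges strongly to a dual solution whenever one exists. Its penalty parameter exceeds $\bar c$ by an arbitrarily slowly growing function of $R$. In the second case, which includes $L^1$, $L^\infty$ and $C[0,1]$, no deterministic or randomized multiplier update improves on the pure penalty method in the worst case.
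\end{abstract}

\begin{verse}
{\em Key words}\/: {\sf Augmented Lagrangian; Asplund space; Nonconvex optimization; Exact penalty; Duality scheme; Subgradient methods; Lower bounds.}
\end{verse}

\begin{verse}
{\bf AMS subject classifications.} {\sf 49M29; 90C26; 90C46; 90C48; 46B22.}
\end{verse}

\section{Introduction}

Augmented Lagrangians close the duality gap of a nonconvex problem by adding a penalty term to the classical Lagrangian \cite[Chapter 11]{RW}. The penalty term closes the gap by itself. The reason for keeping a multiplier is that a good one can make a much smaller penalty parameter sufficient, and so avoid ill-conditioned subproblems. A good multiplier is not known in advance, however, and has to be found from those same subproblems. In this paper we determine how much of the saving an algorithm can collect.

The model case is the problem of minimizing $\varphi_0(x)$ subject to $h(x)=0$, where $h$ takes values in a Banach space $Z$, together with the Lagrangian
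\begin{equation}\label{eq:model}
\varphi_0(x)-\la A(h(x)),y\ra+c\,\sigma(h(x)).
\end{equation}
A {\em dual solution} is a pair $(y,c)$ for which the infimum of \eqref{eq:model} equals the primal optimal value. When $A$ is the identity $I$, the choices $\sigma=\|\cdot\|$ and $\sigma=\frac12\|\cdot\|^2$ give the {\em sharp} and the {\em quadratic} Lagrangian. Keeping $y=0$ gives the {\em pure penalty method}.

Gasimov \cite{Gas} maximized the dual function of the sharp Lagrangian by deflected subgradient (DSG) steps in $(y,c)$. Burachik, Iusem and Melo obtained primal convergence and finite termination for this scheme \cite{BIM10}, extended it to constraints in a Hilbert space \cite{BIM13}, and studied the least exact penalty parameter as a function of the multiplier \cite{BIM15}. Burachik and Kaya \cite{BK} introduced a matrix $A$, which connects the scheme with the pure penalty method.

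Our starting point is the work of Burachik and Liu \cite{BL}. They consider a general map $A$ on a Hilbert space, under the assumption
\[
{\bf (A_0)}\qquad \|A(z)\|\le\sigma(z)\quad\hbox{for all }z,
\]
and prove primal convergence and strong dual convergence of an inexact DSG algorithm. Their conclusions are the same for $A=0$ and $A=I$, and the application to optimal control in \cite{BKL} takes $A=0$. In fact, DSG started at the zero multiplier never saves more than a factor of two in the penalty parameter (see Remark \ref{rem:DSG}).

Other works bear on what a different algorithm could do. Cordova, de Oliveira and Sagastiz\'abal \cite{COS} solve augmented dual problems in finite dimensions by a bundle method. Peng, Kasimbeyli, Flores-Baz\'an and Yao \cite{PKFY}, also in finite dimensions, describe all dual solutions for the sharp Lagrangian and show that nonzero multipliers can lower the exact penalty parameter. Dolgopolik \cite{Dol} proves, in infinite dimensions and for arbitrary update rules, that existence of a dual solution is {\em necessary} for the penalty parameters to stay bounded while the multipliers have a limit point. To our knowledge, it was not known in which spaces some algorithm makes this condition sufficient, nor how small its penalty parameter can be. We answer both questions.

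\begin{itemize}
\item[(i)] Let $A$ be bounded and linear, and let $\sigma=\|\cdot\|$. Consider all problems having a dual solution $(\bar y,\bar c)$ with $\|\bar y\|\le R$. We show that
\[
\bar c+\kappa(A)\,R
\]
is the exact threshold for the penalty parameter, where $\kappa(A)\in[0,\|A\|]$ is given in Definition~\ref{def:kappa}. Above the threshold, one method solves each of these problems in finitely many steps. Below it, every method has a problem on which all its iterates violate the constraint by the same positive amount (Theorem \ref{th:threshold}).

\item[(ii)] If $Z$ is an Asplund space, for instance a reflexive space, then $\kappa(I)=0$. Fix any positive nondecreasing function $\psi$ tending to infinity, however slowly. We give an inexact algorithm which needs no knowledge of the dual solutions and satisfies
\begin{equation}\label{eq:psi}
c_k\le\bar c+\psi(\|\bar y\|)\qquad\hbox{for all $k$ and all dual solutions }(\bar y,\bar c).
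\end{equation}
Its dual sequence converges strongly if and only if a dual solution exists. The analysis allows nonlinear maps $A$ and covers the quadratic Lagrangian (Theorem \ref{th:CM} and Corollary \ref{cor:CM}). The function $\psi$ cannot be taken bounded (Proposition \ref{prop:psi}).

\item[(iii)] If $Z$ is not Asplund, then $\kappa(I)=1$ and the pure penalty method is optimal in the worst case. In particular, a multiplier method for the quadratic Lagrangian which converges with bounded penalty parameters whenever a Lagrange multiplier exists is available {\em if and only if $Z$ is Asplund} (Theorem \ref{th:char}). This rules out $L^1$, $L^\infty$ and $C[0,1]$, which are common spaces for path and state constraints.
\end{itemize}

The proofs adapt several known ideas. The algorithm accumulates cutting planes \cite{Kel}, and in a Hilbert space it projects a fixed point onto their intersection, in the manner of the Haugazeau-type methods in \cite{BC}. In general spaces we use fragmentation \cite{NP,Nam} and the transfinite selection of Jayne and Rogers \cite{JR}. Deville and Matheron \cite{DM} characterized the Radon--Nikod\'ym property by a related game of points and slices, and ordinals play a similar role in online learning \cite{BHMHY}. Our lower bounds combine the resisting oracle of Nemirovski and Yudin \cite{NY} with triangular sequences of the kind used in \cite{Jam,AJO}. The geometry of the space is known to govern {\em rates} in online and black-box convex optimization \cite{SST,BGMM}. Here it decides whether convergence is possible at all.

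Section \ref{sec:pre} develops the tools from functional analysis. Section \ref{sec:PD} sets up the duality scheme and says what we mean by a method. Section \ref{sec:CM} contains the algorithm, and Section \ref{sec:low} the lower bounds and the two characterizations. We close with some remarks in Section \ref{sec:con}.

\section{Preliminaries}\label{sec:pre}

Throughout, $X$ is a real reflexive Banach space, and $Z\ne\{0\}$ and $W$ are real Banach spaces. Constraint values lie in $Z$, the map $A$ goes from $Z$ to $W$, and multipliers lie in $W^*$. We write $\la w,y\ra$ for the duality product in $W\times W^*$. The closed unit balls of $Z$, $W$ and $W^*$ are $B_Z$, $B_W$ and $\B$. The ball $\B$ is weak$^*$ compact. A sequence of sets is called {\em decreasing} if each set contains the next.

A Banach space is {\em Asplund} if each of its separable closed subspaces has a separable dual; see \cite[Chapter I]{DGZ} for equivalent definitions. Reflexive spaces and $c_0$ are Asplund. The spaces $\ell_1$, $L^1(0,1)$, $L^\infty(0,1)$ and $C[0,1]$ are not.

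\subsection{A Covering Index}

For a bounded set $E\subset W$, consider on $W^*$ the seminorm $\|y\|_E:=\sup_{w\in E}|\la w,y\ra|$.

\begin{definition}[covering index]\label{def:kappa}\hfill\break
Let $E\subset W$ be bounded. We denote by $\kappa(E)$ the infimum of all $\theta>0$ with the following property: for every countable $E_0\subset E$, the ball $\B$ is covered by countably many sets of the form $\{y:\|y-v\|_{E_0}\le\theta\}$ with $v\in W^*$. For a bounded linear map $A:Z\to W$ we put $\kappa(A):=\kappa(A(B_Z))$.
\end{definition}

The index is monotone and positively homogeneous in $E$, and taking $v=0$ gives $\kappa(A)\le\|A\|$. The sets with $\kappa(E)=0$ are the {\em Asplund sets} of \cite{Fab}. Related indices are studied in \cite{CPR}.

\begin{lemma}[index of the identity]\label{lem:01}\hfill\break
If $W$ is Asplund, then $\kappa(E)=0$ for every bounded $E\subset W$. Otherwise $\kappa(B_W)=1$.
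\end{lemma}
\begin{proof}
Let $W$ be Asplund. A countable set $E_0\subset E$ spans a closed subspace $W_0$ with separable dual. Hahn--Banach extensions of a dense sequence of $W_0^*$ serve as centres for every $\theta>0$.

Otherwise, take a separable closed subspace $W_0$ with nonseparable dual, and a countable dense subset $E_0$ of its unit ball. Let $\theta<1$. The restrictions to $W_0$ of countably many centres span a proper closed subspace of $W_0^*$. By Riesz's lemma, some unit vector of $W_0^*$ is at distance greater than $\theta$ from this subspace. A norm-preserving extension of it belongs to $\B$ and is not covered.
\end{proof}

The next lemma is a quantitative form of a Baire category argument in \cite{Nam}. It passes from countable subsets of $E$ to $E$ itself with no loss in the radius.

\begin{lemma}[small open subsets]\label{lem:frag}\hfill\break
Let $\theta>\kappa(E)$ and $R>0$. For every nonempty weak$^*$ compact set $K\subset R\B$ there are a nonempty relatively weak$^*$ open set $U\subset K$ and a point $v\in W^*$ such that $\|y-v\|_E\le\theta R$ for all $y\in U$.
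\end{lemma}
\begin{proof}
By scaling we may take $R=1$. Suppose that the conclusion fails, and let $U\subset K$ be nonempty and relatively open. Then the weak$^*$ open sets $\{v:|\la w,y-v\ra|>\theta\}$, indexed by $(w,y)\in E\times U$, cover $W^*$. Since $W^*$ is a countable union of weak$^*$ compact sets, countably many of them suffice. Hence there is a countable set $E(U)\subset E$ with
\begin{equation}\label{eq:EU}
\sup_{y\in U}\|y-v\|_{E(U)}>\theta\qquad\hbox{for all }v\in W^*.
\end{equation}
For a countable set $F\subset E$, let $\mathcal U(F)$ be the countable family of all nonempty sets
\[
\{y\in K:\la w_i,y\ra\in I_i,\ i=1,\dots,m\},
\]
where $m\ge0$, $w_i\in F$, and the $I_i$ are open intervals with rational endpoints. Put $F_0:=\emptyset$, $F_{n+1}:=F_n\cup\bigcup_{U\in\mathcal U(F_n)}E(U)$ and $E_0:=\bigcup_nF_n$. Then $E_0$ is countable, and $E(U)\subset E_0$ for every $U\in\mathcal U(E_0)$.

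The family $\mathcal U(E_0)$ is a base for the topology on $K$ of pointwise convergence on $E_0$. This topology is compact and pseudometrizable. The sets $\{y\in K:\|y-v\|_{E_0}\le\theta\}$ are closed in it, and countably many of them cover $K$. By Baire's theorem one of them contains some $U\in\mathcal U(E_0)$. This contradicts \eqref{eq:EU}.
\end{proof}

\subsection{Selection Rules}

Our algorithm keeps a shrinking set of candidate multipliers and has to choose one of them at each iteration. For $R>0$, let $\mathcal K_R$ be the family of nonempty weak$^*$ compact convex subsets of $R\B$.

\begin{definition}[stable selection rule]\label{def:stable}\hfill\break
A map $\pi:\mathcal K_R\to W^*$ is an {\em $E$-stable rule} if $\pi(C)\in C$ for all $C$ and, for every decreasing sequence $\{C_k\}\subset\mathcal K_R$, there is $\tilde y\in\bigcap_kC_k$ with $\|\pi(C_k)-\tilde y\|_E\to0$.
\end{definition}

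Recall that a norm $|\cdot|$ is {\em locally uniformly convex} if $|y_k|\to|y|$ and $|y_k+y|\to2|y|$ together imply $|y_k-y|\to0$.

\begin{lemma}[existence of selection rules]\label{lem:sel}\hfill\break
Let $E\subset W$ be bounded and $R>0$.
\begin{itemize}
\item[(i)] If $\theta>\kappa(E)$, there is a map $\pi:\mathcal K_R\to W^*$ with the following property. For every decreasing sequence $\{C_k\}\subset\mathcal K_R$, the sequence $\pi(C_k)$ is eventually equal to a fixed $v$, and $\|v-\tilde y\|_E\le\theta R$ for some $\tilde y\in\bigcap_kC_k$.
\item[(ii)] If $\kappa(E)=0$, there is an $E$-stable rule.
\item[(iii)] If $|\cdot|$ is an equivalent locally uniformly convex dual norm on $W^*$, then choosing the point of least $|\cdot|$-norm is an $E$-stable rule.
\end{itemize}
\end{lemma}
\begin{proof}
(i) We define weak$^*$ compact sets $K_\alpha$ by transfinite recursion. Put $K_0:=R\B$. If $K_\alpha\ne\emptyset$, take $U_\alpha\subset K_\alpha$ and $v_\alpha$ from Lemma \ref{lem:frag}, and put $K_{\alpha+1}:=K_\alpha\setminus U_\alpha$. At limit ordinals take intersections. The sets decrease strictly, so one of them is empty.

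Let $C\subset R\B$ be nonempty and weak$^*$ compact, not necessarily convex. By compactness, the first ordinal $\beta$ with $C\cap K_\beta=\emptyset$ is not a limit. Write it as $\alpha(C)+1$, and define
\[
\pi(C):=v_{\alpha(C)},\qquad T_\theta(C):=C\cap K_{\alpha(C)}\subset U_{\alpha(C)}.
\]
The set $T_\theta(C)$ is nonempty and weak$^*$ compact. If $\{C_k\}$ is eventually decreasing, then the ordinals $\alpha(C_k)$ are eventually nonincreasing, hence eventually constant. So $\pi(C_k)$ is eventually constant and $\{T_\theta(C_k)\}$ is eventually decreasing. Any point $\tilde y$ common to all sets in a decreasing tail of the latter sequence has the required property.

(ii) Put $T^n:=T_{1/n}\circ\dots\circ T_{1/2}\circ T_1$, and let $\pi(C)$ be a point of the nonempty set $\bigcap_nT^n(C)$. Let $\{C_k\}$ be decreasing and let $\tilde y$ be a weak$^*$ cluster point of $\{\pi(C_k)\}$. Then $\tilde y\in\bigcap_kC_k$. By the proof of (i) and induction on $n$, the sets $T^n(C_k)$ decrease in $k$ from some index $k_n$ on. The weak$^*$ closed set $T^n(C_{k_n})$ therefore contains $\pi(C_k)$ for all $k\ge k_n$, and hence also $\tilde y$. Its $\|\cdot\|_E$-diameter is at most $2R/n$. Thus $\|\pi(C_k)-\tilde y\|_E\to0$.

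(iii) Points of least norm exist by weak$^*$ lower semicontinuity and are unique by strict convexity. Let $y_k$ and $\tilde y$ be those of $C_k$ and of $\bigcap_kC_k$. The numbers $|y_k|$ are nondecreasing and at most $|\tilde y|$. A weak$^*$ cluster point of $\{y_k\}$ lies in $\bigcap_kC_k$ and has norm at most $\lim_k|y_k|$, so $|y_k|\to|\tilde y|$. Since $C_k$ is convex, $|y_k|\le\frac12|y_k+\tilde y|\le|\tilde y|$. Hence $y_k\to\tilde y$ strongly.
\end{proof}

A norm as in (iii) exists whenever $W$ is reflexive or $W^*$ is separable \cite[Chapters II and VII]{DGZ}. For Hilbert spaces, and for $L^p$ with $1<p<\infty$, the usual norm will do.

\section{Primal and Dual Problems}\label{sec:PD}

\subsection{Theoretical Framework}

We use the duality scheme of \cite{BL}, with Banach spaces in place of the Hilbert space and with a weaker condition than ${\bf (A_0)}$.

\begin{definition}[admissible pair]\label{def:adm}\hfill\break
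A map $A:Z\to W$ and a function $\sigma:Z\to\R_+$ form an {\em admissible pair} if
\begin{itemize}
\item[\rm(S)] $\sigma(0)=0$, and $\sigma(z_k)\to0$ implies that $z_k\to0$ weakly;
\item[\rm(G)] for every $\varepsilon>0$ there is $L_\varepsilon\ge0$ such that $\|A(z)\|\le\varepsilon+L_\varepsilon\sigma(z)$ for all $z\in Z$.
\end{itemize}
We call $\sigma$ {\em radial} if $\sigma(z)=\omega(\|z\|)$, where $\omega:\R_+\to\R_+$ is convex and strictly increasing and $\omega(0)=0$.
\end{definition}

These conditions imply that $A(0)=0$ and that $\sigma$ vanishes only at $0$. The pairs in \cite{BL} with finite-valued $\sigma$ are admissible. So is every bounded linear $A$ with every radial $\sigma$, because $s\le\varepsilon+\varepsilon\,\omega(s)/\omega(\varepsilon)$ for $s\ge0$. From now on $(A,\sigma)$ is admissible.

\begin{definition}[primal and dual problems]\label{def:prob}\hfill\break
Given $f:X\times Z\to\R\cup\{+\infty\}$, the primal problem $(P)$ is to minimize $\varphi:=f(\cdot,0)$, and $M_P:=\inf\varphi$. For $(y,c)\in W^*\times\R_+$ put
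\[
\Phi_{(y,c)}(x,z):=f(x,z)-\la A(z),y\ra+c\,\sigma(z),\qquad q(y,c):=\inf_{X\times Z}\Phi_{(y,c)} .
\]
The dual problem $(D)$ is to maximize $q$. We call $f$ a {\em problem} if the following hold.
\begin{itemize}
\item[\rm(H1)] $f$ is weakly lower semicontinuous, $\varphi\not\equiv+\infty$ and $q\not\equiv-\infty$.
\item[\rm(H2)] $f$ is weakly level-compact: for all $\bar z\in Z$ and $\alpha\in\R$ there are a weak neighbourhood $U$ of $\bar z$ and a weakly compact set $K\subset X$ such that $z\in U$ and $f(x,z)\le\alpha$ imply $x\in K$.
\end{itemize}
We write $S(D):=\{(y,c):q(y,c)=M_P\}$. For $R>0$ and $\bar c\ge0$, we denote by $\cP(R,\bar c)$ the class of problems for which $(\bar y,\bar c)\in S(D)$ for some $\bar y\in R\B$.
\end{definition}

The model \eqref{eq:model} corresponds to $f(x,z)=\varphi_0(x)$ if $h(x)=z$, and $f(x,z)=+\infty$ otherwise. By (H1) and (H2), $M_P$ is finite and attained. Taking $z=0$ gives $q\le M_P$. Proposition \ref{prop:basic}(iii) will show that $\sup q=M_P$, so $S(D)$ is the set of dual solutions. If $(\bar y,0)\in S(D)$, we call $\bar y$ a {\em Lagrange multiplier}.

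For $r\ge0$, the acceptable solutions of a subproblem are the elements of
\[
X_r(y,c):=\begin{cases}\{(x,z):\Phi_{(y,c)}(x,z)\le q(y,c)+r\}&\hbox{if }q(y,c)>-\infty,\\
\{(x,z):\Phi_{(y,c)}(x,z)\le M_P-1\}&\hbox{if }q(y,c)=-\infty.\end{cases}
\]
If $r>0$, every minimizing sequence enters this set.

\begin{definition}[method and run]\label{def:method}\hfill\break
Fix the spaces, the pair $(A,\sigma)$ and tolerances $r_k\ge0$ with $r_k\to0$. A {\em deterministic method} is a sequence of arbitrary maps, the $k$th of which produces $(y_k,c_k)\in W^*\times\R_+$ from the data $(x_i,z_i,f(x_i,z_i))_{i<k}$. A {\em run} on a problem $f$ is an infinite sequence so generated, with $(x_k,z_k)\in X_{r_k}(y_k,c_k)$ for all $k\ge0$. The run is {\em exact} if $r_k=0$ and $(x_k,z_k)$ minimizes $\Phi_{(y_k,c_k)}$ for all $k$.

In a {\em randomized method} the maps also depend on a random seed. We require $c_k$, and $\la w,y_k\ra$ for each $w\in W$, to be jointly measurable in the seed and the data.
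\end{definition}

This definition includes DSG, the classical and safeguarded methods of multipliers with their usual penalty updates, and bundle methods applied to $q$. We measure progress by the computable quantity
\[
\mu_k:=\sigma(z_k)+|\la A(z_k),y_k\ra|+r_k .
\]

\subsection{Properties of the Primal--Dual Setting}

The following facts are variants of standard arguments; compare \cite{BIM13,BL}.

\begin{proposition}[cuts and primal convergence]\label{prop:basic}\hfill\break
Let $f$ be a problem, and let $(x_k,z_k)\in X_{r_k}(y_k,c_k)$ with $r_k\to0$.
\begin{itemize}
\item[(i)] Every $(\bar y,\bar c)\in S(D)$ satisfies $\la A(z_k),y_k-\bar y\ra\ge(c_k-\bar c)\sigma(z_k)-r_k$.
\item[(ii)] If $\mu_k\to0$, then $f(x_k,z_k)\to M_P$ and $q(y_k,c_k)\to M_P$, the sequence $\{x_k\}$ is bounded, and all its weak accumulation points solve $(P)$. If $z_k=0$ and $r_k=0$ for some $k$, then $x_k$ solves $(P)$ and $(y_k,c_k)\in S(D)$.
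\item[(iii)] If $y_k=0$ for all $k$ and $c_k\to\infty$, then $\mu_k\to0$. In particular, $\sup q=M_P$.
\end{itemize}
\end{proposition}
\begin{proof}
Write $\Phi_k:=\Phi_{(y_k,c_k)}(x_k,z_k)$, and note that $\Phi_k\le M_P+r_k$. Part (i) follows by subtracting from this the inequality $\Phi_{(\bar y,\bar c)}(x_k,z_k)\ge M_P$.

(ii) We have $f(x_k,z_k)\le M_P+\mu_k$, and $z_k\to0$ weakly by (S). By (H2), a tail of $\{x_k\}$ lies in a weakly compact set. Take a subsequence along which $f(x_k,z_k)$ tends to its lower limit, and a weak accumulation point $\bar x$ of that subsequence. By (H1), $M_P\le\varphi(\bar x)\le\liminf_kf(x_k,z_k)$. Hence $f(x_k,z_k)\to M_P$, and (H1) shows that every weak accumulation point solves $(P)$. Next, $\Phi_k-r_k\ge f(x_k,z_k)-\mu_k\to M_P$. So for large $k$ we are in the first case of the definition of $X_{r_k}$, and $M_P\ge q(y_k,c_k)\ge\Phi_k-r_k$. Finally, if $z_k=0$ and $r_k=0$, then $\Phi_k=\varphi(x_k)\ge M_P$, which forces $\varphi(x_k)=q(y_k,c_k)=M_P$.

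(iii) Take $(y,c)$ with $q(y,c)>-\infty$ and put $\hat c:=c+L_1\|y\|$. By (G), $q(0,\hat c)\ge q(y,c)-\|y\|>-\infty$. The inequality $q(0,\hat c)+(c_k-\hat c)\sigma(z_k)\le\Phi_k\le M_P+r_k$ now gives $\sigma(z_k)\to0$. The last statement follows from (ii), on taking $r_k>0$.
\end{proof}

\begin{remark}[the pure penalty method]\label{rem:pen}\rm
Let $A$ be bounded and linear, let $\sigma$ be radial, and let $f\in\cP(R,\bar c)$. From $\Phi_{(\bar y,\bar c)}\ge M_P$ we obtain
\begin{equation}\label{eq:pen}
\Phi_{(0,c)}(x,z)\ge M_P+(c-\bar c)\,\omega(\|z\|)-\|A\|R\,\|z\| .
\end{equation}
For $\sigma=\|\cdot\|$, any $c>\bar c+\|A\|R$ thus solves the problem with the zero multiplier.
\end{remark}

\begin{remark}[DSG saves at most a factor of two]\label{rem:DSG}\rm
Under ${\bf (A_0)}$ we have $q(y,c)\le q(0,c+\|y\|)$. The DSG update in \cite{BL} satisfies $\|y_{k+1}-y_k\|\le c_{k+1}-c_k$. If $y_0=0$, it follows that $\|y_k\|\le c_k$, and so $q(y_k,c_k)\le q(0,2c_k)$. For example, minimize $Rx$ over $[-1,1]$ subject to $x=0$, using the sharp Lagrangian. Here $(R,0)\in S(D)$, yet DSG needs $\lim_kc_k\ge R/2$ to reach the optimal value.
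\end{remark}

\section{Cutting Multiplier Algorithm (CM)}\label{sec:CM}

\subsection{Definition and Convergence Analysis}

The algorithm works in stages. Stage $j$ tests the hypothesis that $f\in\cP(R_j,j\delta)$, and keeps a set $C_k$ of multipliers compatible with it. The penalty parameter is raised only when this set becomes empty.

\begin{algorithm}\label{alg:CM}\rm
{\bf Cutting Multiplier Algorithm (CM)}
\begin{quote}
{\bf Step 0.} Choose $\delta>0$, radii $0<R_0\le R_1\le\dots$ tending to infinity, and selection rules $\pi_j$ on $\mathcal K_{R_j}$. Let $k:=0$, $j:=0$, $y_0:=0$ and $C_0:=R_0\B$.

{\bf Step 1.} (Subproblem) Let $c_k:=(j+1)\delta$ and find $(x_k,z_k)\in X_{r_k}(y_k,c_k)$.

{\bf Step 2.} (Cut and Update) Let
\[
C':=\{y\in C_k:\la A(z_k),y_k-y\ra\ge\delta\sigma(z_k)-r_k\}.
\]
$a)$ If $C'\ne\emptyset$, let $C_{k+1}:=C'$ and $y_{k+1}:=\pi_j(C')$.

$b)$ If $C'=\emptyset$, let $j:=j+1$, and then $C_{k+1}:=R_j\B$ and $y_{k+1}:=0$.

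Let $k:=k+1$ and go to Step 1.
\end{quote}
\end{algorithm}

We analyze the infinite sequence. The next theorem shows that the stopping criterion $\mu_k\le\epsilon$, for any $\epsilon>0$, is met on every problem.

\begin{theorem}[convergence of CM]\label{th:CM}\hfill\break
Let $E\subset W$ be a bounded set containing $A(z)/(1+\sigma(z))$ for all $z\in Z$, and let the rules $\pi_j$ be $E$-stable. Every run of {\rm CM} on a problem $f$ has the following properties.
\begin{itemize}
\item[(i)] Let $(\bar y,\bar c)\in S(D)$, and let $J\ge0$ be the least integer with $J\delta\ge\bar c$ and $R_J\ge\|\bar y\|$. Then $c_k\le(J+1)\delta$ for all $k$.
\item[(ii)] If $S(D)\ne\emptyset$, then $\mu_k\to0$. Moreover, there is $(\tilde y,\tilde c)\in S(D)$ such that $\|y_k-\tilde y\|_E\to0$ and $c_k=\tilde c$ for large $k$.
\item[(iii)] If $S(D)=\emptyset$, then $c_k\to\infty$, and $\mu_k\to0$ along the first iterations of the stages.
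\item[(iv)] If $S(D)\ne\emptyset$, $r_k=0$ for all $k$, and $E$ also contains $A(z)/\sigma(z)$ for all $z\ne0$, then $z_k=0$ for large $k$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) If stage $J$ is reached, then $c_k-\bar c\ge\delta$ throughout it. By Proposition \ref{prop:basic}(i), $\bar y$ survives every cut. So stage $J$ never ends.

For the other parts, suppose first that some stage $j$ never ends, and put $\tilde c:=(j+1)\delta$. The sets $C_k$ of this stage form a decreasing sequence in $\mathcal K_{R_j}$. By stability they have a common point $\tilde y$ with $e_k:=\|y_k-\tilde y\|_E\to0$. Since $\tilde y\in C_{k+1}$,
\begin{equation}\label{eq:key}
\delta\sigma(z_k)-r_k\le\la A(z_k),y_k-\tilde y\ra\le(1+\sigma(z_k))\,e_k .
\end{equation}
Hence $\sigma(z_k)\to0$. By (G), $A(z_k)\to0$ strongly, and $\|y_k\|\le R_j$ gives $\mu_k\to0$. For each fixed $(x,z)$, the choice of $E$ yields $\la A(z),y_k\ra\to\la A(z),\tilde y\ra$. Using Proposition \ref{prop:basic}(ii) we obtain
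\[
\Phi_{(\tilde y,\tilde c)}(x,z)=\lim_k\Phi_{(y_k,c_k)}(x,z)\ge\lim_kq(y_k,c_k)=M_P .
\]
Thus $(\tilde y,\tilde c)\in S(D)$.

If $S(D)\ne\emptyset$, some stage never ends by (i), and (ii) follows. Under the assumptions of (iv), the estimate \eqref{eq:key} improves to $\delta\sigma(z_k)\le e_k\sigma(z_k)$. So $z_k=0$ once $e_k<\delta$. If $S(D)=\emptyset$, the argument above shows that every stage ends. Each stage starts with the zero multiplier, so (iii) follows from Proposition \ref{prop:basic}(iii).
\end{proof}

We call $\psi:\R_+\to(0,\infty)$ a {\em gauge} if it is nondecreasing and unbounded.

\begin{corollary}[penalty bound and strong dual convergence]\label{cor:CM}\hfill
\begin{itemize}
\item[(i)] For every gauge $\psi$ there are $\delta$ and $\{R_j\}$, depending only on $\psi$, for which {\rm CM} satisfies \eqref{eq:psi} on every problem.
\item[(ii)] Let $W$ be Asplund. Then the rules can be chosen so that, on every problem, the dual sequence converges strongly if and only if $S(D)\ne\emptyset$. In that case its limit is a dual solution and $\mu_k\to0$. If moreover ${\bf (A_0)}$ holds and $r_k=0$ for all $k$, then {\rm CM} finds a primal and a dual solution in finitely many iterations.
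\end{itemize}
\end{corollary}
\begin{proof}
(i) Take $\delta:=\psi(0)/2$ and radii with $\psi(R_j)\ge(j+2)\delta$. Let $J$ be as in Theorem \ref{th:CM}(i). If $J=0$ or $(J-1)\delta<\bar c$, then $(J+1)\delta\le\bar c+\psi(0)$. Otherwise $R_{J-1}<\|\bar y\|$, and $(J+1)\delta\le\psi(R_{J-1})\le\psi(\|\bar y\|)$.

(ii) By (G) we may take $E:=(1+L_1)B_W$, so that $\|\cdot\|_E$ is a multiple of the norm. Stable rules exist by Lemmas \ref{lem:01} and \ref{lem:sel}(ii). Apply Theorem \ref{th:CM} and Proposition \ref{prop:basic}(ii).
\end{proof}

The gauge may grow as slowly as we like, but it cannot be replaced by a constant, even in a Hilbert space.

\begin{proposition}[the gauge must be unbounded]\label{prop:psi}\hfill\break
Let $Z=W$ be infinite dimensional, $A=I$ and $\sigma=\|\cdot\|$. Suppose that a deterministic method keeps $c_k\le C$ in all exact runs on all problems having a Lagrange multiplier. Then it has an exact run, on a problem with $S(D)\ne\emptyset$, whose dual sequence does not converge strongly to a dual solution.
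\end{proposition}
\begin{proof}
Let $X=\R$ and $\rho:=C+1$. We construct linearly independent unit vectors $u_i\in Z$. For $n\le\infty$, let $f_n(x,z):=x$ at the origin and on the segments $\{s(-\rho,u_i):0\le s\le2^{-i}\}$ with $i<n$, and let $f_n:=+\infty$ elsewhere. Each $f_n$ is continuous on its compact domain, so it is a problem, and $M_P=0$. For finite $n$, any $\bar y$ with $\la u_i,\bar y\ra=-\rho$ for all $i<n$ is a Lagrange multiplier.

Suppose that $u_0,\dots,u_{k-1}$ are chosen and that subproblems $0,\dots,k-1$ have been answered exactly for $f_k$. The next pair $(y_k,c_k)$ then has $c_k\le C$. Choose $u_k$ independent of its predecessors and annihilated by $y_0,\dots,y_k$, and answer subproblem $k$ exactly for $f_{k+1}$. For $i\ge j$, the minimum of $\Phi_{(y_j,c_j)}$ on segment $i$ is $2^{-i}(c_j-\rho)$, which is smallest when $i=j$. So adding segments never spoils an earlier answer. The induction continues and gives an exact run on $f_\infty$.

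The problem $f_\infty$ has the dual solution $(0,\rho)$. If $(y_k,c_k)\to(y,c)$ strongly, then $c\le C$ and $\la u_k,y\ra=\la u_k,y-y_k\ra\to0$. Hence $\Phi_{(y,c)}$ takes negative values on segment $k$ for large $k$, and $(y,c)\notin S(D)$.
\end{proof}

\subsection{Multipliers in a Hilbert Space}

Let $W$ be a Hilbert space, and use the least-norm rule of Lemma \ref{lem:sel}(iii). Step 2 then projects the origin onto the intersection of the half-spaces found in the current stage. This is a finite dimensional convex quadratic program, with the Gram matrix of the vectors $A(z_i)$ as data. The stage ends when the intersection is empty or the projection has norm greater than $R_j$. The perceptron argument \cite{Nov} gives a bound which does not depend on the dimension.

\begin{proposition}[number of subproblems]\label{prop:count}\hfill\break
In this setting, assume ${\bf (A_0)}$ and $r_k=0$ for all $k$. Let $J$ be as in Theorem \ref{th:CM}(i). Then {\rm CM} finds a primal and a dual solution after at most $\sum_{j=0}^J(1+R_j^2/\delta^2)$ subproblems.
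\end{proposition}
\begin{proof}
Suppose that $z_k\ne0$ and that Step 2(a) is taken. The cut and ${\bf (A_0)}$ give $\|y_{k+1}-y_k\|\ge\delta$. Since $y_k$ is the projection of $0$ onto $C_k$ and $y_{k+1}\in C_k$,
\[
\|y_{k+1}\|^2\ge\|y_k\|^2+\|y_{k+1}-y_k\|^2\ge\|y_k\|^2+\delta^2 .
\]
So stage $j$ has at most $R_j^2/\delta^2$ such iterations. Any other iteration ends the stage or has $z_k=0$, and stage $J$ cannot end.
\end{proof}

\section{The Least Attainable Penalty Parameter}\label{sec:low}

In this section $A$ is bounded and linear, and $\sigma=\omega(\|\cdot\|)$ is radial.

\subsection{Lower Bounds for Arbitrary Methods}

The idea is as follows. If all answers to the subproblems come from a countable list, then the multipliers which a method can produce span a separable space. When $\kappa(A)>0$, some $\bar y$ is far from that space. We then look for directions which $\bar y$ detects and the method's multipliers do not.

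A {\em random multiplier} is a map $Y$ from a probability space $\Omega$ to $W^*$ such that $\la w,Y\ra$ is measurable for each $w\in W$. We do not assume that it has separable range.

\begin{lemma}[undetected directions]\label{lem:hide}\hfill\break
Let $0<\rho_0<\kappa(A)R$, let $\varepsilon\in(0,1)$, and let $\eta_k>0$ for $k\ge0$. Suppose that a random multiplier $Y_{\bf u}$ on $\Omega$ is assigned to every finite, possibly empty, sequence ${\bf u}$ of unit vectors of $Z$. Then there are $\bar y\in R\B$ and unit vectors $u_0,u_1,\dots$ in $Z$ with the following properties.
\begin{itemize}
\item[(a)] $\la Au_k,\bar y\ra\le-\rho_0$ for all $k$.
\item[(b)] With probability at least $1-\varepsilon$, we have $|\la Au_k,Y_{(u_0,\dots,u_{j-1})}\ra|\le\eta_k$ for all $0\le j\le k$.
\item[(c)] If a net $s_\lambda u_{k_\lambda}$ converges weakly, where $s_\lambda\in[0,1]$ and $k_\lambda\to\infty$, then $s_\lambda\to0$.
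\end{itemize}
\end{lemma}
\begin{proof}
Choose $\theta$ with $\rho_0/R<\theta<\kappa(A)$, and a countable set $E_0\subset A(B_Z)$ for which the covering in Definition \ref{def:kappa} is impossible. Take a separable closed subspace $Z_0\subset Z$ with $E_0\subset A(B_{Z_0})$. Let $\Sigma$ be a countable dense subset of the unit sphere of $Z_0$, and let $W_0$ be the closure of $A(Z_0)$. Put
\[
p(y):=\sup_{z\in B_{Z_0}}|\la Az,y\ra| .
\]
This formula defines a continuous seminorm both on $W_0^*$ and on $W^*$, and $p\ge\|\cdot\|_{E_0}$. Since $W_0$ is separable, there are $g_0,g_1,\ldots\in W_0^*$ which separate its points.

{\em Choice of $\bar y$.} For each of the countably many finite sequences ${\bf u}$ in $\Sigma$, define
\[
T_{\bf u}:W_0\to L^2(\Omega),\qquad T_{\bf u}w:=\frac{\la w,Y_{\bf u}\ra}{1+\|Y_{\bf u}|_{W_0}\|}\,.
\]
The denominator is measurable because $W_0$ is separable, so $T_{\bf u}$ is a bounded linear map with separable range. The functional $T_{\bf u}^*h$ depends only on the projection of $h$ onto the closure of that range. Hence $T_{\bf u}^*$ has separable range too. Let $S\subset W_0^*$ be the closed linear span of all the $g_i$ and the ranges of all the $T_{\bf u}^*$. It is separable. Extend the terms of a dense sequence of $S$ to functionals $v_n\in W^*$. By the choice of $E_0$, there is $\bar y\in R\B$ with $\|\bar y-v_n\|_{E_0}>\theta R$ for all $n$. Therefore
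\begin{equation}\label{eq:far}
p(\bar y|_{W_0}-v)\ge\theta R>\rho_0\qquad\hbox{for all }v\in S.
\end{equation}

{\em Claim.} If $T$ is a bounded linear map from $W_0$ to a Hilbert space $H$ and $T^*(H)\subset S$, then
\[
\inf\{\|TAu\|:u\in\Sigma,\ \la Au,\bar y\ra<-\rho_0\}=0 .
\]
To prove this, consider the convex set $Q:=\{z\in B_{Z_0}:\la Az,\bar y\ra<-\rho_0\}$, and let $v\in S$. By the Hahn--Banach theorem, the norm of the functional $z\mapsto\la Az,\bar y\ra$ on the subspace $\{z\in Z_0:\la Az,v\ra=0\}$ equals $\inf_{t\in\R}p(\bar y|_{W_0}-tv)$. This exceeds $\rho_0$ by \eqref{eq:far}. So $Q$ contains a point $z$ with $\la Az,v\ra=0$. Taking $v=T^*h$, we see that no $h\in H$ strictly separates the origin from the nonempty convex set $TA(Q)$. Thus the origin lies in the closure of $TA(Q)$. The elements of $Q$ have norms between $\rho_0/(R\|A\|)$ and $1$. The claim follows on normalizing them and approximating by elements of $\Sigma$.

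{\em Choice of the $u_k$.} Given $u_0,\dots,u_{k-1}\in\Sigma$, apply the claim to
\[
T:=(T_{()},T_{(u_0)},\dots,T_{(u_0,\dots,u_{k-1})},g_0,\dots,g_k):W_0\to L^2(\Omega)^{k+1}\times\R^{k+1}.
\]
When $\|TAu\|\to0$, the variables $\la Au,Y_{(u_0,\dots,u_{j-1})}\ra$ with $j\le k$ tend to zero in probability. We can therefore choose $u_k\in\Sigma$ such that (a) holds, $|\la Au_k,g_i\ra|\le2^{-k}$ for $i\le k$, and the inequalities in (b) for this $k$ all hold outside an event of probability at most $\varepsilon2^{-k-1}$. Summing over $k$ gives (b).

Finally, let $z\in Z_0$ be the weak limit of a net as in (c). Then $\la Az,g_i\ra=0$ for all $i$, so $Az=0$. By (a), $\rho_0s_\lambda\le|\la A(s_\lambda u_{k_\lambda}),\bar y\ra|\to0$.
\end{proof}

In the next theorem the problem is fixed before the seed is drawn. Neither the multipliers nor the penalty parameters of the method are restricted.

\begin{theorem}[lower bound for every method]\label{th:low}\hfill\break
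Let $\bar c\ge0$, $0<\rho<\kappa(A)R$ and $\varepsilon\in(0,1)$. For every randomized method there are a problem $f\in\cP(R,\bar c)$, with $X=\R$ and domain contained in $\R\times B_Z$, and a rule for choosing among minimizers, such that the following holds with probability at least $1-\varepsilon$. The rule produces an exact run, and for every $k$,
\begin{equation}\label{eq:low}
q(y_k,c_k)\le M_P+\min_{0\le s\le1}\{(c_k-\bar c)\,\omega(s)-\rho s\}.
\end{equation}
Moreover, if $c_k\le C$ and $s^*$ minimizes $(C-\bar c)\omega(s)-\rho s$ over $[0,1]$, then $\|z_k\|\ge s^*$.
\end{theorem}
\begin{proof}
Choose numbers $\rho_k$ decreasing strictly to $\rho$, with $\rho_0<\kappa(A)R$. Choose a nonincreasing sequence $\eta_k>0$ with $2\eta_k<\rho_k-\rho_{k+1}$. For a nonempty finite or infinite sequence ${\bf u}=(u_i)$ of unit vectors, put
\[
\Gamma({\bf u}):=\bigcup_i\,\{(-s\rho_i-\bar c\,\omega(s),\,su_i):0\le s\le1\}\subset\R\times Z .
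\]
Let $f_{\bf u}(x,z):=x$ on $\Gamma({\bf u})$, and $f_{\bf u}:=+\infty$ elsewhere. At the point with parameters $(i,s)$,
\begin{equation}\label{eq:star}
\Phi_{(y,c)}=(c-\bar c)\,\omega(s)-s\,a_i(y),\qquad\hbox{where }a_i(y):=\rho_i+\la Au_i,y\ra .
\end{equation}
Our rule takes the least $i$ maximizing $a_i(y)$, and then the least $s$ minimizing \eqref{eq:star}. Whenever the maximum is attained, this gives a global minimizer.

Let $Y_{(u_0,\dots,u_{k-1})}$ be the multiplier $y_k$ which the method produces when each subproblem $j<k$ is answered by applying the rule to $f_{(u_0,\dots,u_j)}$. For a finite sequence, the rule is a Borel function of $c$ and of finitely many numbers $a_i(y)$. So these are random multipliers. Take $\bar y$ and ${\bf u}=(u_0,u_1,\dots)$ from Lemma \ref{lem:hide}, and put $f:=f_{\bf u}$.

We check that $f\in\cP(R,\bar c)$. Consider a weakly convergent net in $\Gamma({\bf u})$. If some index $i$ occurs cofinally, the limit lies on the $i$th arc, which is compact. Otherwise the indices tend to infinity, and the limit is $(0,0)$ by Lemma \ref{lem:hide}(c). Thus $\Gamma({\bf u})$ is weakly closed and $f$ is weakly lower semicontinuous. Condition (H2) holds because $x$ is bounded on $\Gamma({\bf u})$. Clearly $M_P=0$. By Lemma \ref{lem:hide}(a), $a_i(\bar y)\le0$ for all $i$. Hence $\Phi_{(\bar y,\bar c)}\ge0$ and $(\bar y,\bar c)\in S(D)$.

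Assume now that the event in Lemma \ref{lem:hide}(b) occurs, and write $y_k:=Y_{(u_0,\dots,u_{k-1})}$. For $i>k$,
\[
a_i(y_k)\le\rho_{k+1}+\eta_k<\rho_k-\eta_k\le a_k(y_k).
\]
So at $y_k$ the rule gives the same answer for $f$ as for $f_{(u_0,\dots,u_k)}$. By induction on $k$, the $y_k$ are the multipliers of an exact run on $f$. We also have $a:=\max_ia_i(y_k)\ge\rho_k-\eta_k>\rho$, and \eqref{eq:low} follows from \eqref{eq:star}.

Finally, $s_k:=\|z_k\|$ minimizes $(c_k-\bar c)\omega(s)-as$ over $[0,1]$. If $s_k<s^*$, then
\[
(c_k-\bar c)(\omega(s^*)-\omega(s_k))\le(C-\bar c)(\omega(s^*)-\omega(s_k))\le\rho(s^*-s_k)<a(s^*-s_k),
\]
where the second inequality uses the minimality of $s^*$. This contradicts the minimality of $s_k$.
\end{proof}

\begin{remark}[optimality of the pure penalty method]\label{rem:opt}\rm
Let $A=I$ and let $Z$ be non-Asplund. By Lemma \ref{lem:01}, $\rho$ can be any number in $(0,R)$. On problems with domain in $X\times B_Z$, inequality \eqref{eq:pen} gives
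\[
q(0,c)\ge M_P+\min_{0\le s\le1}\{(c-\bar c)\,\omega(s)-Rs\}.
\]
As $\rho\uparrow R$, the bound \eqref{eq:low} meets this one, uniformly in $c$. Thus, for every radial $\sigma$, no number of multiplier updates improves the worst-case dual value of the zero multiplier.
\end{remark}

\begin{remark}[the solution stays hidden]\rm
Suppose that $c_k\le C$ for all $k$ and that $m:=\min_{0\le s\le1}\{(C-\bar c)\omega(s)-\rho s\}$ is negative. Add to $\Gamma({\bf u})$ a point $(t,0)$ with $m<t<0$. The new problem lies in $\cP(R,\bar c)$, and both its solution and its optimal value equal $t$. By \eqref{eq:low}, the same run is exact for it. So no processing of the run can recover the solution or the optimal value.
\end{remark}

The problem in Theorem \ref{th:low} is nonconvex, and its constraint values do not form a compact set. Finite termination and dual convergence already fail for linear programs with a compact constraint operator. Let $\Delta:=\{x\in\ell_2:x\ge0,\ \sum_{i\ge0}x^i\le1\}$, which is convex and weakly compact.

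\begin{theorem}[lower bound for linear programs]\label{th:LP}\hfill\break
Let $\sigma=\|\cdot\|$ and $0\le C<\kappa(A)R$. Consider a deterministic method which always takes $c_k\le C$. There are $b\in\ell_2$ and a compact linear map $G:\ell_2\to Z$ such that the problem
\[
\min\ \textstyle\sum_ib^ix^i\quad{\rm s.t.}\quad x\in\Delta,\quad Gx=0,
\]
with the constraint $Gx=0$ dualized, lies in $\cP(R,0)$ and has an exact run with the following properties. No $x_k$ is feasible, and no weak accumulation point of $\{(y_k,c_k)\}$ is a dual solution.
\end{theorem}
\begin{proof}
Choose $\rho\in(C,\kappa(A)R)$, and put $\gamma:=(\rho-C)/2$, $\tau:=\gamma/(2\rho)$ and $\eta_k:=2^{-k}\gamma$. For unit vectors $u_i$, let $b^i:=-\rho\tau^i$ and $Gx:=\sum_i\tau^ix^iu_i$. Subproblem $k$ is to minimize over $\Delta$ the function
\[
L_k(x):=-\sum_i\tau^ix^i\,(\rho+\la Au_i,y_k\ra)+c_k\|Gx\| .
\]
Let $\Delta_k$ be the set of points of $\Delta$ supported on $\{0,\dots,k\}$. Answer subproblem $k$ by a minimizer of $L_k$ over $\Delta_k$, chosen as a function of $u_0,\dots,u_k$, and let $m_k$ be the minimum value. This defines $Y_{(u_0,\dots,u_{k-1})}:=y_k$. Apply Lemma \ref{lem:hide} with $\rho_0:=\rho$ and a one-point probability space, so that (b) holds surely. By (a), $\la AGx,\bar y\ra\le\sum_ib^ix^i$ on $\Delta$. Since $x=0$ is feasible, $M_P=0$ and $(\bar y,0)\in S(D)$. Conditions (H1) and (H2) follow from convexity, closedness and the weak compactness of $\Delta$.

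We check that the answers are exact. By (b), $|\la Au_i,y_k\ra|\le\gamma$ for $i\ge k$. Evaluating $L_k$ at the $k$th coordinate vector gives $m_k\le-\gamma\tau^k$. Let $x\in\Delta$ and $\lambda:=\sum_{i>k}x^i$. The part of $x$ supported on $\{0,\dots,k\}$ lies in $(1-\lambda)\Delta_k$. By positive homogeneity, the triangle inequality and $\rho+\gamma+C\le2\rho$,
\[
L_k(x)\ge(1-\lambda)m_k-2\rho\tau^{k+1}\lambda=(1-\lambda)m_k-\gamma\tau^k\lambda\ge m_k .
\]
So the run is exact. Since $m_k<M_P$, no $x_k$ is feasible.

Let $(y,c)$ be a weak accumulation point of the dual sequence. Then $c\le C$, and $y$ lies in the closed linear span of the $y_k$. By (b), $\la Au_i,y\ra\to0$. Evaluating at the $i$th coordinate vector gives $q(y,c)\le\tau^i(C-\rho-\la Au_i,y\ra)$, which is negative for large $i$.
\end{proof}

\subsection{The Threshold and the Characterization of Asplund Spaces}

We now match the lower bound by a method, for every value of $\kappa(A)$.

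\begin{theorem}[exact threshold for the sharp Lagrangian]\label{th:threshold}\hfill\break
Let $A:Z\to W$ be bounded and linear, and let $\sigma=\|\cdot\|$, $R>0$ and $\bar c\ge0$.
\begin{itemize}
\item[(i)] If $C>\bar c+\kappa(A)R$, there is a deterministic method with $c_k=C$ for all $k$ and with the following property. In every run on every problem in $\cP(R,\bar c)$, we have $\mu_k\to0$, and $(y_k,c_k)\in S(D)$ for large $k$. If the run is exact, then $x_k$ solves $(P)$ for large $k$.
\item[(ii)] Let $0\le C<\bar c+\kappa(A)R$ and $\varepsilon\in(0,1)$. For every randomized method which always takes $c_k\le C$, there are a problem in $\cP(R,\bar c)$ and a rule for choosing minimizers such that, with probability at least $1-\varepsilon$, the run is exact, $\|z_k\|=1$ for all $k$, and $\sup_kq(y_k,c_k)<M_P$.
\end{itemize}
For $A=I$, the threshold is $\bar c$ if $Z$ is Asplund, and $\bar c+R$ otherwise.
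\end{theorem}
\begin{proof}
(i) Choose $\theta>\kappa(A)$ with $\gamma:=C-\bar c-\theta R>0$, and take $\pi$ from Lemma \ref{lem:sel}(i) with $E=A(B_Z)$. Put $C_0:=R\B$, $y_k:=\pi(C_k)$ and
\[
C_{k+1}:=\{y\in C_k:\la Az_k,y_k-y\ra\ge(C-\bar c)\|z_k\|-r_k\},
\]
with the convention $\pi(\emptyset):=0$. On a problem in $\cP(R,\bar c)$ these sets are nonempty, by Proposition \ref{prop:basic}(i). So there are $v\in W^*$ and $\tilde y\in\bigcap_kC_k$ such that, for large $k$, we have $y_k=v$ and
\[
(C-\bar c)\|z_k\|-r_k\le\la Az_k,v-\tilde y\ra\le\theta R\,\|z_k\| .
\]
Thus $\|z_k\|\le r_k/\gamma$ for large $k$, and $\mu_k\to0$. Proposition \ref{prop:basic}(ii) gives $q(v,C)=M_P$, as well as the statement on exact runs.

(ii) If $C\ge\bar c$, apply Theorem \ref{th:low} with $C-\bar c<\rho<\kappa(A)R$. Then $s^*=1$ and $q(y_k,c_k)\le M_P+C-\bar c-\rho$. If $C<\bar c$, fix a unit vector $u\in Z$. Let $f(x,xu):=-\bar c|x|$ for $x\in[-1,1]$, and $f:=+\infty$ elsewhere. Then $M_P=0$ and $(0,\bar c)\in S(D)$. For $c\le C$, every minimizer of $\Phi_{(y,c)}$ has $|x|=1$ and value at most $C-\bar c$.

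The last statement follows from Lemma \ref{lem:01}.
\end{proof}

Our final result concerns the case in which the multiplier can be found at an arbitrarily small cost in the penalty parameter.

\begin{theorem}[characterization of Asplund spaces]\label{th:char}\hfill\break
Let $A:Z\to W$ be bounded and linear. The following statements about deterministic methods are equivalent.
\begin{itemize}
\item[(a)] $\kappa(A)=0$.
\item[(b)] For every radial $\sigma$, every gauge $\psi$ and all tolerances $r_k\to0$, there is a method whose runs satisfy \eqref{eq:psi} and $\mu_k\to0$ on every problem with $S(D)\ne\emptyset$.
\item[(c)] For $\sigma=\|\cdot\|$ and every $C>0$, there is a method whose exact runs satisfy $\sup_kc_k\le C$ and $\liminf_k\|z_k\|=0$ on every problem in $\cP(1,0)$.
\item[(d)] For $\sigma=\frac12\|\cdot\|^2$, there is a method whose exact runs satisfy $\sup_kc_k<\infty$ and $\liminf_k\|z_k\|=0$ on every problem having a Lagrange multiplier.
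\end{itemize}
For $A=I$, these statements hold if and only if $Z$ is an Asplund space. In that case the method in {\rm(b)} can be chosen so that its dual sequence also converges strongly to a dual solution.
\end{theorem}
\begin{proof}
Assume (a). The number $t:=\sup_{s\ge0}s/(1+\omega(s))$ is finite, because $\omega(s)\ge s\,\omega(1)$ for $s\ge1$. The set $E:=tA(B_Z)$ contains all the vectors $Az/(1+\sigma(z))$, and $\kappa(E)=0$. So (b) follows from Lemma \ref{lem:sel}(ii), Theorem \ref{th:CM} and Corollary \ref{cor:CM}(i). Statement (b) implies (d) directly, and it implies (c) on taking $\psi(s):=C(1+s)/2$.

Suppose now that $\kappa(A)>0$. Apply Theorem \ref{th:low} to an arbitrary deterministic method, with $R=1$, $\bar c=0$ and $\rho=\kappa(A)/2$. For $\sigma=\|\cdot\|$, the resulting run has $\|z_k\|=1$ whenever $c_k\le\rho/2$. So (c) fails for $C=\rho/2$. For $\sigma=\frac12\|\cdot\|^2$ and any $C>0$, it has $\|z_k\|\ge\min\{1,\rho/C\}$ whenever $c_k\le C$. So (d) fails.

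The statements on $A=I$ follow from Lemma \ref{lem:01} and Corollary \ref{cor:CM}.
\end{proof}

\section{Concluding Remarks}\label{sec:con}

For the sharp Lagrangian, finding an unknown multiplier of norm at most $R$ costs $\kappa(A)R$ in the penalty parameter. When $A=I$ there are only two cases. In an Asplund space the cost is arbitrarily small, and Algorithm CM converges with a bounded penalty parameter exactly when a dual solution exists. In any other space, the cost cancels the whole worst-case advantage of the multiplier.

This gives a criterion for choosing the map $A$ of \cite{BK,BL}. Take a state constraint with values in $C[0,1]$, penalized in the maximum norm. With $A=I$ the multipliers are measures, and no method can exploit all of them. If $A$ is the inclusion of $C[0,1]$ into $L^2(0,1)$, then $\kappa(A)=0$. Algorithm CM then satisfies \eqref{eq:psi} for all dual solutions with square integrable multipliers, and Proposition \ref{prop:count} bounds its number of subproblems.

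As in \cite{BL}, our convergence results require subproblems solved to approximate global optimality. Our lower bounds concern methods which see the problem only through these subproblems. They do not apply to methods which use further structure, such as an adjoint equation. We have not settled the behaviour at the threshold itself, nor found a necessary condition for nonlinear maps $A$.

\end{document}
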